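# The Minimax Exponent for Learning Tree Structures from Lipschitz Densities Is 7/15

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much log-likelihood must be lost when the structure of a tree distribution is learned from $N$ samples of continuous variables. The bivariate densities are assumed Lipschitz and may vanish. Up to logarithmic factors, the minimax loss per edge is $N^{-7/15}$. Earlier guarantees rely on estimating mutual information, for which the best exponent is $1/3$. We also show that $1/3$ is the exact exponent for choosing a tree when the data need not come from one.

## 1. Introduction

Trees are the simplest graphical models whose structure has to be learned. The standard method (Chow & Liu, 1968) estimates the mutual information of every pair of variables and returns a maximum weight spanning tree. Its *regret*, the expected log-likelihood per edge that it loses against the best tree, is at most twice the largest estimation error.

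The known uniform regret bounds for nonparametric densities follow this route. Liu et al. (2012) obtain the rate $N^{-1/2}$ for second-order Hölder densities bounded away from zero. Honorio & Jaakkola (2013) allow Lipschitz densities with regions of zero probability, and state the rate $N^{-1/4}\log^{3/2}N$ for histograms. Up to logarithms, the entropy of a bivariate Lipschitz density can be estimated at rate $N^{-1/3}$ and no faster (Han et al., 2020), so this route ends at the exponent $1/3$. Györfi et al. (2023) also identify trees from Lipschitz densities, but their bounds depend on the smallest gap between mutual informations.

However, a learner only has to choose a tree and does not have to report its score. For fixed finite alphabets and for Gaussians, the regret improves from $N^{-1/2}$ to about $N^{-1}$ when the data come from a tree (Bhattacharyya et al., 2021; Wang et al., 2024). That gain is a reduction in variance. For Lipschitz densities the obstacle is bias, and binning destroys the conditional independences that define a tree. We ask whether choosing is still easier than scoring. To our knowledge, this question has not been studied.

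Our first result answers it. For tree distributions on $V$ variables, we achieve regret
$$\mathcal O\Big(\big(\tfrac{\log(NV/\delta)}{N}\big)^{7/15}\log N\Big)$$
with probability $1-\delta$ (Theorem 9). Every method has worst-case expected regret $\Omega(N^{-7/15})$ (Theorem 11).

Our second result is that the tree assumption is needed. Without it, the exponent is $1/3$ (Section 4).

The upper bound rests on a test that distinguishes the Markov chains $X-Y-Z$ and $X-Z-Y$. The test uses four bin widths, and it is weighted by the product of two histograms that are each too fine to be accurate.

Several ingredients come from earlier work:

- Bhattacharyya et al. (2021) analyze tree learning through conditional independence tests.
- Seyfried et al. (2025) test conditional mutual information on finite alphabets by passing to Hellinger distance and resampling from queues. We use both devices.
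- Hiding light cells among heavy ones is a lower bound technique from closeness testing (Batu et al., 2013; Chan et al., 2014).
- Section 4 uses moment matching (Lepski et al., 1999; Han et al., 2020).

Neykov et al. (2021) study continuous conditional independence testing. They assume smooth *conditional* distributions, which our class need not have.

## 2. Preliminaries

We constrain only the bivariate marginals, which are all that the analysis of trees by Honorio & Jaakkola (2013) uses.

**Definition 1.** *Let $\mathcal F(V,K)$ be the set of densities on $[0,1]^V$ whose bivariate marginals all satisfy*
$$|p(x,y)-p(x',y')|\le K(|x-x'|+|y-y'|).$$
*Let $\mathcal F_{\rm tree}(V,K)$ consist of the members that are Markov with respect to some spanning tree $\mathcal T^*$. The score and the regret of a spanning tree $\mathcal T$ are*
$$\mathcal L(\mathcal T)=\frac1{V-1}\sum_{\{v,w\}\in\mathcal T}\mathcal I(X_v;X_w),\qquad \mathcal R(\mathcal T)=\max_{\mathcal T'}\mathcal L(\mathcal T')-\mathcal L(\mathcal T).$$

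For a tree distribution, $\mathcal T^*$ attains the maximum, and $(V-1)\mathcal R(\mathcal T)$ is the Kullback-Leibler divergence from the distribution to its projection on $\mathcal T$ (Chow & Liu, 1968).

We take $K\ge1$ and $V\ge 3$. Unless stated otherwise, the constants $c,C,C_1,\dots$ and those in $\lesssim$ and $\asymp$ depend only on $K$. We set $0/0=0$.

Univariate and bivariate marginals are $K$-Lipschitz and at most $1+2K$. Hence all pairwise informations and all regrets are at most $\log(1+2K)$. We also have
$$p(y,z)\lesssim\sqrt{p(y)},\tag{1}$$
because $p(y,\cdot)\ge p(y,z)/2$ on an interval of length $\gtrsim p(y,z)$. This inequality also appears in Györfi et al. (2023).

A histogram of width $w$ is always normalized as a density. Its mean is the cell average of $p$, which is within $2Kw$ of $p$. We need two standard facts about sample means.

**Proposition 2.** *(i) If $\hat\mu$ is the mean of $n$ i.i.d. variables in $[0,M]$ with expectation $\mu$, then for $t>0$*
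$$\mathbb P\big[|\hat\mu-\mu|>(\mu+t)/4\big]\le2e^{-nt/(40M)}.$$
*(ii) If $\hat p$ is a histogram of $m$ samples with mean $\bar p$, then $\operatorname{Var}\int\hat p\phi\le\frac1m\int\bar p\phi^2$ for every function $\phi$.*

*Proof.* Part (i) is Bernstein's inequality with variance at most $M\mu$. In (ii), $\int\hat p\phi$ is the sample mean of the cell average $\bar\phi$, and $\int p\bar\phi^2=\int\bar p\bar\phi^2\le\int\bar p\phi^2$. □

Conditional mutual information will be controlled through a Hellinger distance.

**Proposition 3.** *Let $(X,Z)$ have a $K$-Lipschitz density on $[0,1]^2$, and let $J$ be finite-valued with $X\perp J\mid Z$. Given $J$, let $Z'$ be an independent copy of $Z$. Put $f_z(x)=p(x\mid z)$ and*
$$\mathcal E=\mathbb E\int\big(\sqrt{f_Z}-\sqrt{f_{Z'}}\big)^2dx.\tag{2}$$
*Then $\mathcal I(X;Z\mid J)\lesssim(\mathcal E+h)\log(1/h)$ for every $0<h\le1/e$.*

*Proof.* Let $g_J=\mathbb E[f_{Z'}\mid J]$, the density of $X$ given $J$, and let $r=f_Z/g_J$. Then
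$$\mathcal I(X;Z\mid J)=\mathbb E\int g_J\,(r\log r-r+1)\,dx.$$
Where $r\le h^{-2}$, the integrand is $\lesssim\log(1/h)(\sqrt{f_Z}-\sqrt{g_J})^2$. By convexity, this part contributes $\lesssim\mathcal E\log(1/h)$.

Elsewhere the integrand is at most $f_Z\log r\le2h\log(1/h)f_Z\sqrt r$. By the Cauchy-Schwarz inequality,
$$\Big(\mathbb E\int f_Z\sqrt r\,dx\Big)^2\le\mathbb E[f_Z(X)]\;\mathbb E[1/g_J(X)]\le\int\frac{p(x,z)^2}{p(z)}\le1+2K.\qquad\square$$

## 3. Tree distributions

This section proves upper and lower bounds with exponent $7/15$ over $\mathcal F_{\rm tree}(V,K)$.

### 3.1. Upper Bound

We first construct a test for three of the variables, $(X,Y,Z)$. It should accept if $X\perp Z\mid Y$. It should reject if $X\perp Y\mid Z$ and $\mathcal I(X;Z\mid Y)$ is large. Nothing is required in other cases.

Let $1/u$ be an integer larger than a suitable constant, and let $L$ be a positive integer. Put $m=u^{-15}$ and $n=mL$. The bin widths are given in Table 1.

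*Table 1. The four bin widths.*

| Width | Purpose |
|---|---|
| $\rho=u^5$ | finding high values of $p(x,z)$ |
| $\eta=u^6$ | building the weights |
| $h=u^7$ | detecting dependence in $(X,Z)$ |
| $\Delta=u^8$ | conditioning on $Y$ and normalizing in $Z$ |

From six independent groups of $n$ samples, compute these histograms:

- $\hat p_1(x,y)$, $\hat p_2(y,z)$ and $\hat p_3(y)$, of width $\eta$;
- $\hat p_4(x,z)$, of width $\rho$;
- $\hat p_5(y)$ and $\hat p_6(z)$, of width $\Delta$.

Define
$$\hat q(x,z)=\int\frac{(\hat p_1(x,y)+\eta)(\hat p_2(y,z)+\eta)}{\hat p_3(y)+\eta}\,dy,\qquad W=\hat q+\eta+(\hat p_4-3K\rho)_+.$$
Let $q$ be defined as $\hat q$ is, with the true densities in place of the histograms. A $\Delta$-bin of $Y$ is *retained* if $\hat p_5\ge h$ on it, and a $\Delta$-bin of $Z$ is retained if $\hat p_6\ge h$ on it. In this subsection, $p$ without arguments means $p(x,z)$.

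A bivariate histogram only resolves densities down to about $\rho$. The following lemma shows that the product $\hat q$ is accurate down to $\eta$.

**Lemma 4.** *With probability at least $1-Cme^{-cL}$, the following hold.*

*(a) $q+\eta\lesssim W\lesssim q+\eta+p$ and $p\lesssim W/u$ everywhere.*

*(b) On a retained bin, the true univariate density has average at least $3h/5$, is at least $h/2$, and is comparable to its histogram. On other bins it is at most $2h$.*

*Proof.* We apply Proposition 2(i) to $\mathcal O(m)$ sample means, always with $nt/M\gtrsim L$.

Taking $(M,t)=(\eta^{-1},\eta)$ gives $\hat p_3+\eta\asymp p(y)+\eta$. Taking $(M,t)=(\eta^{-2},\eta^{1/2})$ and using (1) gives $\hat p_2\lesssim\sqrt{p(y)+\eta}$. Thus, for fixed $z$,
$$\kappa(y)=\frac{\hat p_2(y,z)+\eta}{\hat p_3(y)+\eta}\lesssim\eta^{-1/2}.$$

Given $\hat p_2$ and $\hat p_3$, the integral $\int\hat p_1(x,y)\kappa(y)\,dy$ is the sample mean of $\eta^{-1}1[X\in\text{bin of }x]\,\kappa(Y)$, which is $\lesssim\eta^{-3/2}$. Take $t=\eta$ and note that $n\eta^{5/2}=L$. It follows that replacing $\hat p_1$ by its mean $\bar p_1$ changes $\hat q+\eta$ by a bounded factor.

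By (1), we also have $(\bar p_1+\eta)/(\hat p_3+\eta)\lesssim\eta^{-1/2}$. The same argument, now given only $\hat p_3$, replaces $\hat p_2$ by its mean. Each of the three factors is then comparable to the corresponding factor in $q$. Hence $\hat q+\eta\asymp q+\eta$.

Taking $(M,t)=(\rho^{-2},\rho)$ gives
$$(\hat p_4-3K\rho)_+\le\tfrac54p,\qquad p\lesssim(\hat p_4-3K\rho)_++\rho.$$
Since $\rho=\eta/u$, this proves (a). Part (b) follows from $(M,t)=(\Delta^{-1},h)$ and $K\Delta\le h/10$. □

In Lemmas 5–7 we fix six histograms that satisfy (a) and (b). Let $J$ be the $\Delta$-bin of $Y$. Given $J$, draw $Z'$ from the law of $Z$ given $J$, independently of $(X,Y,Z)$. Let $p_0(x,z)$ be the density of $(X,Z')$, and define $\mathcal E$ by (2). The weights turn out to be neither too small nor too large.

**Lemma 5.** *If $X\perp Y\mid Z$, then*
$$\int\frac{p^2+p_0^2}{W^2}\lesssim1+\frac{\mathcal E}h.$$
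*Moreover, $W\lesssim p+\zeta$ for a function $\zeta\ge0$ with $\int\zeta\lesssim\eta+\mathcal E$.*

*Proof.* Let $s,t,r$ be $p(x,y),p(y,z),p(y)$, averaged in $y$ over $\Delta$-bins. Then $p_0=\int(st/r)\,dy$. Since $\Delta\le\eta$,
$$\bar q:=\int\frac{(s+\eta)(t+\eta)}{r+\eta}\,dy\asymp q.$$
Let $k(x,z)=\int(st/r^2)\,dy$, so that $\int k\le1$. By the Cauchy-Schwarz inequality,
$$p_0^2\le\bar q\int\frac{st(r+\eta)}{r^2}\,dy=\bar q\,(p_0+\eta k).$$
Therefore $p_0^2\le\bar q^2+2\eta\bar qk\lesssim W^2(1+k)$, and $\int p_0^2/W^2\lesssim1$.

The pair $(Z,Z')$ is exchangeable, so $p_0(x,z)=p(z)\,\mathbb E[f_{Z'}(x)\mid Z=z]$. By convexity, $d_0=(\sqrt p-\sqrt{p_0})^2$ satisfies $\int d_0\le\mathcal E$. At each point, either $p\le4p_0$ or $p\le4d_0$. In the second case, $p^2/W^2\lesssim d_0/(u\eta)=d_0/h$. This proves the first claim.

For the second claim,
$$\bar q\le p_0+\eta\int\frac{s+t+\eta}{r+\eta}\,dy.$$
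The last term has integral at most $2\eta$ over $(x,z)$, and $p_0\le2p+2d_0$. Now apply Lemma 4(a). □

One *round* of the test uses $m$ independent copies $(X_i,J_i,Z_i,Z_i')$ of $(X,J,Z,Z')$. It also uses a histogram $A(x,z)$ of width $h$ and a histogram $B(z)$ of width $\Delta$, each computed from $m$ fresh samples. Let $G$ be the indicator that $J$ and the bins of $Z$ and $Z'$ are all retained. The round computes
$$S=\frac1m\sum_{i=1}^mG_i\,\psi(X_i,Z_i,Z'_i),\qquad\psi(x,z,z')=\frac{A(x,z)B(z')-A(x,z')B(z)}{W(x,z)\hat p_6(z')+W(x,z')\hat p_6(z)}.$$

Write $\bar A,\bar B$ for the means of $A,B$. We have $mh^2=1/u$ and $m\Delta=1/h$. Hence, on retained bins,
$$\bar A\lesssim W/u,\quad\operatorname{Var}A\le u\bar A,\quad\bar B\asymp p(z),\quad\operatorname{Var}B\le h\bar B,\quad\mathbb EB^2\lesssim p(z)^2.\tag{3}$$

Under the first hypothesis, $S$ is nearly symmetric about zero.

**Lemma 6.** *There is $C_1$ such that $X\perp Z\mid Y$ implies $\mathbb P[S>C_1\Delta]\le0.6$.*

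*Proof.* By conditional independence,
$$p(x,z\mid J)-p(x\mid J)p(z\mid J)=\mathbb E\big[(p(x\mid Y)-p(x\mid J))(p(z\mid Y)-p(z\mid J))\bigm|J\big].$$
On a retained bin, each of the two factors has $L_1$ norm at most $2K\Delta/p(Y)$. We can therefore couple $X$ with a variable $X^\circ$, independent of $(Z,Z')$ given $J$, so that
$$\mathbb P[G=1,\ X\ne X^\circ]\lesssim\int_{\rm retained}\frac{\Delta^2}{p(y)}\,dy\lesssim\frac{\Delta^2}h.$$

Do this for each $i$, independently of $A$ and $B$, and let $S^\circ$ be the resulting statistic. Exchanging every $Z_i$ with $Z_i'$ preserves the law of $S^\circ$ and reverses its sign. So $\mathbb P[S^\circ>0]\le1/2$.

By (3), $\mathbb E|\psi(x,z,z')|\lesssim1/u$ for all $x$ and all retained $z,z'$. Thus $\mathbb E|S-S^\circ|\lesssim\Delta^2/(hu)=\Delta$, and Markov's inequality finishes the proof. □

Under the second hypothesis, the mean of $S$ is close to a weighted sum of squares.

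**Lemma 7.** *There is $C_2$ such that $X\perp Y\mid Z$ and $\mathcal E\ge C_2h$ imply $\mathbb P[S>C_1\Delta]\ge0.9$.*

*Proof.* No implicit constant below depends on $C_2$. Write $\langle F\rangle=\mathbb E_{J,Z,Z'}\int F\,dx$, and put
$$f=f_Z(x),\qquad\hat f=\frac{A(x,Z)B(Z')}{p(Z)p(Z')},\qquad\bar f=\mathbb E_{A,B}\hat f.$$
A prime on these functions means that $Z$ and $Z'$ are exchanged. This exchange preserves $\langle\cdot\rangle$. Let
$$\omega=\frac{G\,p(Z)p(Z')}{W(x,Z)\hat p_6(Z')+W(x,Z')\hat p_6(Z)}\asymp\frac G{W(x,Z)/p(Z)+W(x,Z')/p(Z')},$$
and let $D=f-f'$ and $\sigma=\langle\omega D^2\rangle$.

Then $G\psi=\omega(\hat f-\hat f')$, and $X$ has density $f$ given $(J,Z,Z')$. We will use $\mathbb E[1/p(Z)]\le1$ together with
$$\omega\lesssim\frac{p(Z)}{W(x,Z)}\le\frac{p(Z)}\eta,\qquad\omega f+\omega\bar f+\omega\frac{\bar A(x,Z)}{p(Z)}\lesssim\frac1u.\tag{4}$$

*The signal.* By Lemma 5, on $G=1$ we have $1/\omega\lesssim f+f'+\zeta_*$, where
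$$\zeta_*=\frac{\zeta(x,Z)}{p(Z)}+\frac{\zeta(x,Z')}{p(Z')},\qquad\langle\zeta_*\rangle\lesssim\eta+\mathcal E.$$
Let $d=(\sqrt f-\sqrt{f'})^2$. Since $D^2\ge d(f+f')\ge d^2$, on $G=1$ we get
$$\omega D^2\gtrsim\min(d,\,d^2/\zeta_*)\ge ud-u^2\zeta_*.$$
Also $\mathbb P[G=0]\le6h$ and $\int d\,dx\le2$. Using $u\eta=h$,
$$\sigma\gtrsim u(\mathcal E-12h)-Cu(h+u\mathcal E).$$
For $u$ small and $C_2$ large, this gives
$$\sigma\gtrsim u\mathcal E\ge C_2\Delta.\tag{5}$$

*The mean.* By symmetry, $\mathbb E[S\mid A,B]=\langle\omega D\hat f\rangle$ and $\langle\omega Df\rangle=\sigma/2$. On $G=1$ we have $|\bar f-f|\lesssim h/p(Z)+f\Delta/p(Z')$. So by (4),
$$\langle\omega(\bar f-f)^2\rangle\lesssim\frac{h^2}\eta+\frac{\Delta^2}{uh}=2\Delta.\tag{6}$$
The Cauchy-Schwarz inequality and (5) give $\mathbb ES\ge\sigma/2-C\sqrt{\sigma\Delta}\ge\sigma/3$.

*The variance.* We split it into three parts. First,
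$$m\,\mathbb E\operatorname{Var}(S\mid A,B)\lesssim\langle f\omega^2(\bar f-\bar f')^2\rangle+\langle(f+f')\,\omega^2\operatorname{Var}_{A,B}\hat f\rangle.$$
The first term is $\lesssim\sigma/u$ by (4)–(6). By (3), on $G=1$,
$$\operatorname{Var}_{A,B}\hat f\lesssim\frac{u\bar A(x,Z)}{p(Z)^2}+\frac{h\bar f^2}{p(Z')}.$$
By (4), the bound $\bar A\lesssim p+W$, Lemma 5 and (5), the second term is therefore
$$\lesssim u\int\frac{(p+p_0)\bar A}{W^2}+\frac h{u^2}\lesssim u\Big(1+\frac{\mathcal E}h\Big)\lesssim\frac\sigma h.$$

Second, $\mathbb E[S\mid A,B]=\int A\phi$, where
$$\phi(x,z)=\mathbb E_{J,Z'}\big[\omega DB(Z')/p(Z')\bigm|Z=z\big].$$
By Proposition 2(ii), Jensen's inequality, (3) and (4), its expected variance given $B$ is
$$\lesssim\frac1m\Big\langle\omega^2D^2\frac{\bar A(x,Z)}{p(Z)}\Big\rangle\lesssim\frac\sigma{mu}.$$

Third, $\mathbb E[S\mid B]=\int B\chi$, where
$$\chi(z')=\mathbb E\Big[\int\omega D\frac{\bar A(x,Z)}{p(Z)}\,dx\Bigm|Z'=z'\Big].$$
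On retained bins, $\int\bar A(x,z)\,dx\lesssim p(z)$. So the Cauchy-Schwarz inequality and (4) give $\chi(z')^2\lesssim u^{-1}\mathbb E[\int\omega D^2dx\mid Z'=z']$. By Proposition 2(ii), this part also has variance $\lesssim\sigma/(mu)$.

In total, $\operatorname{Var}S\lesssim\sigma/(mh)=\sigma\Delta$. By Chebyshev's inequality and (5), $\mathbb P[S\le\sigma/6]\lesssim1/C_2$. For $C_2$ large, this probability is at most $0.1$ and $\sigma/6>C_1\Delta$. □

To pass from triples to trees, we show that errors do not accumulate along paths. We write vertices in place of their variables, with $\mathcal I(a;b\mid a)=\mathcal I(a;b\mid b)=0$. Inequality (7) is that of Ingleton (1971). It fails for general distributions, but holds at an edge of a tree.

**Lemma 8.** *Let the distribution be Markov with respect to $\mathcal T^*$. For every edge $\{a,b\}$ of $\mathcal T^*$ and all $v\ne w$,*
$$\mathcal I(a;b)\le\mathcal I(v;w)+\mathcal I(a;b\mid v)+\mathcal I(a;b\mid w).\tag{7}$$
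*Consequently, if $\mathcal I(a;b\mid v)\le\varepsilon$ for every such edge and every $v$ on the $\mathcal T$-path from $a$ to $b$, then $\mathcal R(\mathcal T)\le2\varepsilon$.*

*Proof.* By symmetry, assume that $v$ lies on the same side of the edge as $a$. Then $\mathcal I(a;b)=\mathcal I(v;b)+\mathcal I(a;b\mid v)$, which settles the case $w=b$. Otherwise, use $\mathcal I(v;b)\le\mathcal I(v;w)+\mathcal I(v;b\mid w)$. Since $v\perp b\mid(a,w)$, we have $\mathcal I(v;b\mid w)\le\mathcal I(a;b\mid w)$. This proves (7).

Now fix $t$. By (7), the ends of each edge of $\mathcal T^*$ with information at least $t$ are joined by edges of $\mathcal T$ with information at least $t-2\varepsilon$. The first set of edges is a forest, so the second set is at least as large. Hence, for each $k$, the $k$-th largest information in $\mathcal T$ is at least the $k$-th largest in $\mathcal T^*$ minus $2\varepsilon$. Average over $k$. □

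These lemmas yield the main upper bound.

**Theorem 9.** *Let $N\ge2$ and $0<\delta<1$. There is a tree $\widehat{\mathcal T}$, computed from $N$ i.i.d. samples and from $K$ and $\delta$, such that for every distribution in $\mathcal F_{\rm tree}(V,K)$, with probability at least $1-\delta$,*
$$\mathcal R(\widehat{\mathcal T})\lesssim\Big(\frac{\log(NV/\delta)}N\Big)^{7/15}\log N.$$

*Proof.* Take $L=\lceil C\log(NV/\delta)\rceil$ and $1/u=\lfloor(N/(14L))^{1/15}\rfloor$. If $1/u$ is below the required constant, the claim holds because the regret is bounded.

The test performs $L$ independent rounds and rejects if $S>C_1\Delta$ in at least $3L/4$ of them. It uses $6n$ samples for Lemma 4, $2n$ for the histograms $A$ and $B$, and $n$ for the triples $(X_i,J_i,Z_i)$.

To generate the $Z_i'$, sort the $Z$-values of $5n$ further samples into queues according to their bin $J$. Whenever $J_i$ is retained, take the next value from its queue. With infinite queues, this gives exactly the required joint law. Consider a retained bin with average density $\bar p\ge3h/5$. Proposition 2(i), with $(M,t)=(\Delta^{-1},h)$, shows that its demand is at most $\frac53n\Delta\bar p$ and that its supply is at least this number. So, except with probability $Cme^{-cL}$, no queue runs out.

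Let $\varepsilon=C_3h\log(1/h)$ with $C_3$ large. If $X\perp Y\mid Z$, then
$$\mathcal I(X;Z\mid J)=\mathcal I(X;Z)-\mathcal I(X;J)\ge\mathcal I(X;Z\mid Y).$$
In that case, $\mathcal I(X;Z\mid Y)>\varepsilon$ implies $\mathcal E\ge C_2h$ by Proposition 3. By Lemmas 4, 6 and 7 and Hoeffding's inequality, except with probability $Cme^{-cL}$ the test

- accepts if $X\perp Z\mid Y$;
- rejects if $X\perp Y\mid Z$ and $\mathcal I(X;Z\mid Y)>\varepsilon$.

Run the test on every ordered triple $(X,Y,Z)=(X_a,X_v,X_b)$, reusing the data. By the union bound, all these guarantees hold with probability at least $1-\delta$.

Call a tree *admissible* if the test on $(a,v,b)$ accepts whenever $v$ is interior to its path from $a$ to $b$. Output any admissible tree, or an arbitrary tree if there is none.

When the guarantees hold, $\mathcal T^*$ is admissible. For an edge $\{a,b\}$ of $\mathcal T^*$ and any other vertex $v$, one of the triples $(a,v,b)$ and $(b,v,a)$ satisfies $X\perp Y\mid Z$. Thus every admissible tree meets the condition of Lemma 8 and has regret at most $2\varepsilon$. Finally, $h=u^7\lesssim(L/N)^{7/15}$. □

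### 3.2. Lower Bound

Both of our lower bounds use the following reduction to three variables.

**Proposition 10.** *Let $N\ge9$. Let $\nu_1,\nu_2$ be random nonnegative functions on $[0,1]^3$, with integrals in $[1,2]$ and $K_1$-Lipschitz bivariate marginals. Assume that:*

*(i) the mixed Poisson processes with intensities $2N\nu_1$ and $2N\nu_2$ are within $1/4$ in total variation;*

*(ii) with probability at least $7/8$, under the normalized $\nu_1$ the pair $XZ$ has information at least $g$ below both other pairs, and the same holds for $XY$ under $\nu_2$.*

*Then, for $K\ge K_1(1+K_1)$, every method has worst-case expected regret at least $g/32$ over $\mathcal F(V,K)$. If the normalized $\nu_i$ are always tree distributions, the same bound holds over $\mathcal F_{\rm tree}(V,K)$.*

*Proof.* Each process has at least $N$ points, except with probability at most $e^{-N/4}$. Choosing $N$ of them at random gives a sample from the normalized intensity. So the two mixed laws of $N$ samples are within $1/2$ in total variation.

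Form $\lfloor V/3\rfloor$ independent triples, each with an independent uniform type $i\in\{1,2\}$ and an independent draw of $\nu_i$. Let the remaining variables be independent and uniform. This distribution lies in the stated class.

A spanning tree contains at most two pairs from each triple. On the event in (ii), it loses at least $g$ there unless it contains the best two pairs, and these reveal the type. Any guess of the type is wrong with probability at least $1/4$. Hence the expected regret is at least $\lfloor V/3\rfloor g/(8(V-1))\ge g/32$. □

The constructions have two building blocks. For an interval $I$, let $\lambda_I$ be the continuous trapezoidal density supported on $I$ that is constant on its middle third. That third has mass $1/2$.

A *tile* $\tau$ is a square of the grid with side $h/6$. Let $\varphi_\tau(x,y)=\sin(12\pi x/h)\sin(12\pi y/h)$ on $\tau$, and let it vanish elsewhere. It integrates to zero in each variable. For $|t|\le1$, let $F(t)$ be the average of $(1+t\varphi_\tau)\log(1+t\varphi_\tau)$ over $\tau$. Expanding the logarithm shows that $F(t)=\sum_{i\ge1}a_it^{2i}$ with every $a_i>0$.

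**Theorem 11.** *There are absolute constants $K_0,c>0$ such that, for all $K\ge K_0$, $V\ge3$ and $N\ge9$,*
$$\inf_{\widehat{\mathcal T}}\ \sup_{\mathcal F_{\rm tree}(V,K)}\mathbb E\,\mathcal R(\widehat{\mathcal T})\ge cN^{-7/15}.$$

*Proof.* All constants here are absolute. Let $1/u=\lceil(C_4N)^{1/15}\rceil$ with $C_4$ large. Put $h=u^7$ and $s=2Nu^{15}\le2/C_4$.

Divide $[0,\frac12]$ into $u^{-6}$ equal intervals $I_j$, and also into $u^{-3}$ equal intervals $I_k'$. Cell $(j,k)$ has base density
$$\lambda_{jk}=\lambda_{I_j}(x)\lambda_{I_k'}(y)\lambda_{I'_k}(z).$$
Independently and with equal probabilities, each cell is *heavy* ($\theta_{jk}=1$) or *light* ($\theta_{jk}=u$). For a heavy cell, let $\xi_{jk}=0$. For a light cell, let $\xi_{jk}=\sum_\tau\pm\varphi_\tau$ with independent uniform signs. The sum runs over the $u^{-5}$ tiles in the product of the middle thirds of $I_j$ and $I_k'$.

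Let $\lambda_0$ be the product of three copies of $\lambda_{[1/2,1]}$, and define
$$\nu_1=\lambda_0+u^{15}\sum_{j,k}\theta_{jk}\lambda_{jk}\,\big(1+\xi_{jk}(x,y)\big).$$
Define $\nu_2$ with $\xi_{jk}(x,z)$ instead, and $\nu_0$ with no perturbation. The integrals lie in $[1,2]$.

*Regularity.* In the $(x,y)$ and $(x,z)$ marginals, a heavy cell has height $\mathcal O(u^6)$ and varies on scale at least $u^6$. A light cell has height $\mathcal O(u^7)$ and varies on scale at least $u^7$. In the $(y,z)$ marginal, block $k$ has mass at most $u^9$, hence height $\mathcal O(u^3)$, and it varies on scale $u^3$. All bivariate marginals are therefore $\mathcal O(1)$-Lipschitz.

*The gap.* Let $Q$ be the interval, among the $I'_k$ and $[\frac12,1]$, that contains both $Y$ and $Z$. Under $\nu_1$, $Z$ is independent of $(X,Y)$ given $Q$. So $X-Y-Z$ is a Markov chain, $\mathcal I(X;Z)=\mathcal I(X;Q)$ and $\mathcal I(Y;Z)=\mathcal H(Q)$.

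The perturbations have zero marginals, so
$$\mathcal I(X;Y)-\mathcal I(X;Z)=\mathcal I(X;Y\mid Q)=\frac{u^{16}F(1)}{4\int\nu_1}\,\#\{\text{light cells}\}.$$
With probability at least $7/8$, at least a third of the $u^{-9}$ cells are light. The difference is then $\gtrsim u^7$.

Given a value of $X$ below $\frac12$, each value of $Q$ has probability at most $u^2$. Since $\mathbb P[X<\frac12]\ge u^7/2$,
$$\mathcal I(Y;Z)-\mathcal I(X;Z)=\mathcal H(Q\mid X)\gtrsim u^7.$$
The case of $\nu_2$ is symmetric. Thus (ii) holds with $g\asymp u^7\asymp N^{-7/15}$.

*Indistinguishability.* In the mixed Poisson processes, different cells are independent. The number of points in a cell has the same law under $\nu_0$ and $\nu_1$, and it equals $\ell$ with probability at most $s^\ell/\ell!$. Given $\ell$ points, the cell is light with probability $\pi_\ell\le eu^\ell$. The likelihood ratio of the locations is then
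$$1+\pi_\ell\Big(\mathbb E_\xi\prod_{i\le\ell}\big(1+\xi(x_i,y_i)\big)-1\Big),$$
where $\xi$ is the perturbation of a light cell.

Let $r=\int\xi\xi'\lambda_{jk}$ for two independent such perturbations. This is $u^5/16$ times a sum of $u^{-5}$ independent signs. So $|r|\le1$, $\mathbb Er=0$ and $\mathbb Er^2\le u^5$. The $\chi^2$ divergence of one cell is at most
$$\sum_{\ell\ge2}\frac{s^\ell}{\ell!}\,\pi_\ell^2\,\big(\mathbb E(1+r)^\ell-1\big)\le e^2u^5\sum_{\ell\ge2}\frac{(2su^2)^\ell}{\ell!}\le Cs^2u^9.$$

Over all $u^{-9}$ cells, the divergence from the process of $\nu_0$ is at most $e^{Cs^2}-1$. The same holds for $\nu_2$. For $C_4$ large this gives (i), and Proposition 10 applies. □

## 4. Arbitrary distributions

We now drop the tree assumption and show that the exponent becomes $1/3$.

### 4.1. Upper Bound

The following bound combines known estimates (Antos & Kontoyiannis, 2001; Györfi et al., 2023). We include it for comparison.

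**Proposition 12.** *Over $\mathcal F(V,K)$, the Chow-Liu tree computed from histograms with $T=\lceil N^{1/3}\rceil$ bins per axis satisfies, with probability at least $1-\delta$,*
$$\mathcal R(\widehat{\mathcal T})\lesssim N^{-1/3}+\log N\sqrt{\log(V/\delta)/N}.$$

*Proof.* Consider a univariate or bivariate marginal $p$, with histogram $\hat p$ and cell average $\bar p$. Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence gives
$$0\le\mathcal H(\bar p)-\mathcal H(p)\le\int\frac{(p-\bar p)^2}{\bar p}\le\frac{2K}T\int\frac{p+\bar p}{\bar p}\le\frac{4K}T.$$
In the same way, $0\le\mathcal H(\bar p)-\mathbb E\mathcal H(\hat p)\le T^2/N$. Changing one sample changes $\mathcal H(\hat p)$ by $\mathcal O(\log N/N)$. Apply McDiarmid's inequality and a union bound over the marginals. □

### 4.2. Lower Bound

Without the tree assumption, both competing pairs can carry fine dependence, and the learner must decide which carries more.

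**Theorem 13.** *There is an absolute constant $K_0$ with the following property. For each $\gamma>0$ there are $c_\gamma,N_\gamma>0$ such that, for all $K\ge K_0$, $V\ge3$ and $N\ge N_\gamma$,*
$$\inf_{\widehat{\mathcal T}}\ \sup_{\mathcal F(V,K)}\mathbb E\,\mathcal R(\widehat{\mathcal T})\ge c_\gamma N^{-1/3-\gamma}.$$

*Proof.* Let $1/h=\lceil N^{1/3+\gamma}\rceil$, and fix an integer $k$ with $3\gamma k\ge1$. The function $F$ is not a polynomial. By the Hahn-Banach theorem, there are laws $\mu_+,\mu_-$ on $[0,1]$ with the same first $k$ moments and $\int F\,d\mu_+>\int F\,d\mu_-$.

Write $\lambda_1,\dots,\lambda_4$ for the trapezoidal densities on $[0,\frac12]$, $[\frac12,1]$, $[\frac12,\frac34]$ and $[\frac34,1]$. Define
$$\begin{aligned}\nu={}&\tfrac14\big(\lambda_1(x)+\lambda_2(x)\big)\big(\lambda_3(y)\lambda_3(z)+\lambda_4(y)\lambda_4(z)\big)\\&+h\lambda_1(y)\lambda_1(z)\big[\lambda_1(x)(1+\xi_1(x,y))+\lambda_2(x)(1+\xi_2(x,z))\big].\end{aligned}$$
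Here $\xi_i=\sum_\tau t_\tau\varphi_\tau$, over the $h^{-2}$ tiles in the product of the middle thirds for $\lambda_i$ and $\lambda_1$. The coefficients are independent. For $\nu_1$, those of $\xi_1$ have law $\mu_+$ and those of $\xi_2$ have law $\mu_-$. For $\nu_2$ the laws are exchanged. The bivariate marginals are Lipschitz with an absolute constant.

Without the perturbations, $X$ is independent of $(Y,Z)$. It follows that $\mathcal I(X;Y)$ is $h/(4+8h)$ times the average of $F(t_\tau)$ over the tiles of $\xi_1$. The same holds for $\mathcal I(X;Z)$ with $\xi_2$. Also $\mathcal I(Y;Z)\ge\log2$, because $Y$ and $Z$ always share one of three intervals, each of probability at most $1/2$. By the law of large numbers, condition (ii) of Proposition 10 holds for large $N$, with $g$ equal to $h$ times a constant depending on $\gamma$.

The Poisson processes differ only in the $2h^{-2}$ disjoint columns above the tiles. The count in a column is Poisson with mean at most $Nh^3\le N^{-3\gamma}$, and its law does not depend on $t_\tau$. Given $\ell\le k$ points, their joint density is a polynomial of degree at most $\ell$ in $t_\tau$, so the two mixtures agree. The total variation is thus at most $2h^{-2}N^{-3\gamma(k+1)}$, which tends to zero. This gives (i). □

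## 5. Discussion

**Implications.** Taking $\delta=1/N$ in Theorem 9 matches Theorem 11 up to logarithmic factors. For a tree distribution, regret $\varepsilon$ therefore takes about $\varepsilon^{-15/7}$ samples. Estimating one mutual information to accuracy $\varepsilon$ takes about $\varepsilon^{-3}$. The tree assumption does not help with estimation, since any pair of variables together with independent uniform ones forms a tree distribution. So a tree can be chosen to an accuracy at which its own score cannot be estimated.

**Algorithmic complexity.** The tests take polynomial time. We find an admissible tree by enumeration, which is exponential in $V$. Polynomial time is possible at the price of a factor $V^2$ in the regret, as follows.

Let $U_{ab}$ consist of $a$, $b$ and all $v$ for which both $(a,v,b)$ and $(b,v,a)$ are accepted. For a pair $f$, let $\Gamma_f$ be the graph of pairs $\{a,b\}$ with $f\not\subseteq U_{ab}$. Draw an arc $e\to f$ when the ends of the pair $e$ lie in different components of $\Gamma_f$. When the test guarantees hold, we have two facts.

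1. Each $e$ points to every edge $f$ on its $\mathcal T^*$-path, because no edge of $\Gamma_f$ crosses the cut of $\mathcal T^*$ at $f$.
2. If $e\to f$, then some edge $e^*$ on that path has $f\subseteq U_{e^*}$. By (7) and data processing, $\mathcal I(f)\ge\mathcal I(e^*)-2\varepsilon\ge\mathcal I(e)-2\varepsilon$.

Run Kruskal's algorithm through the strongly connected components in reverse topological order. By the first fact, each initial union of components is spanned by the true edges it contains. So the algorithm takes as many edges from each component as $\mathcal T^*$ does. By the second fact, informations within a component differ by at most $V^2\varepsilon$, which bounds the regret.

**Scope of the bounds.** The method needs an upper bound on $K$, and the lower bounds need $K$ above an absolute constant. If the full joint density is Lipschitz, then so are its bivariate marginals, and Theorem 9 applies. The densities in Theorem 11 are not uniformly Lipschitz in three variables, so we do not claim optimality for that smaller class.

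**Concluding Remarks.** The exact logarithmic factors remain open. So does a polynomial-time method with logarithmic dependence on $V$. For Bayesian networks with several parents, we do not know whether choosing a structure is also polynomially easier than estimating its entropies.

## References

Antos, A. and Kontoyiannis, I. Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 2001.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W., and White, P. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

Bhattacharyya, A., Gayen, S., Price, E., and Vinodchandran, N. Near-optimal learning of tree-structured distributions by Chow-Liu. *STOC*, 2021.

Chan, S., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

Chow, C. and Liu, C. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 1968.

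Györfi, L., Kontorovich, A., and Weiss, R. Tree density estimation. *IEEE Transactions on Information Theory*, 2023.

Han, Y., Jiao, J., Weissman, T., and Wu, Y. Optimal rates of entropy estimation over Lipschitz balls. *The Annals of Statistics*, 2020.

Honorio, J. and Jaakkola, T. Two-sided exponential concentration bounds for Bayes error rate and Shannon entropy. *ICML*, 2013.

Ingleton, A. Representation of matroids. *Combinatorial Mathematics and its Applications*, 1971.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

Liu, H., Lafferty, J., and Wasserman, L. Exponential concentration for mutual information estimation with application to forests. *NIPS*, 2012.

Neykov, M., Balakrishnan, S., and Wasserman, L. Minimax optimal conditional independence testing. *The Annals of Statistics*, 2021.

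Seyfried, J., Sen, S., and Tomamichel, M. Testing (conditional) mutual information. *COLT*, 2025.

Wang, Y., Gao, M., Tai, W., Aragam, B., and Bhattacharyya, A. Optimal estimation of Gaussian (poly)trees. *AISTATS*, 2024.
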